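# Dynamic Multi-Vehicle Routing with Many Classes of Drifting Demands, and the Affine Curve-Shortening Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain sharp asymptotics for two planar routing problems with many priority classes. Travel time may depend on direction, and is the support function of a convex body $K$. In both problems the vehicle enters the answer through a single number: the time $T(K)$ in which the affine curve-shortening flow shrinks $K$ to a point.

The first problem is to collect prizes from a Poisson field along a long closed route. If the prizes are spread over many scales, none of them dominant, the optimal collection rate is asymptotically proportional to $T(K)^{-3/4}$. For Pareto prizes of index two, the best closed route of duration $t$ has expected prize asymptotic to $(\kappa_*/T(K))^{3/4}\,t(\log t)^{3/4}$, with $\kappa_*$ universal.

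The second problem is to minimize a convex combination of class delays with $n$ vehicles, when waiting demands drift randomly between planning periods. For large arrival rates and many widely separated classes, none of them dominant, we find the optimal delay up to a factor $1+o(1)$, and a policy that attains it. This result uses the drift and is not claimed for motionless demands. The universal constants are defined as limits, and we have no closed form for them.

## 1 Introduction

Suppose that $n$ vehicles serve $m$ classes of demands in a planar region $\mathcal E$, and that a policy is judged by $c_1D_1+\dots+c_mD_m$, where $D_\alpha$ is the mean delay of class $\alpha$. A vehicle heading for an urgent demand can bend its route to serve less urgent ones. Each leg of the bent route can be bent again for the next class. With many classes these small detours compound, and their limit determines the optimal cost.

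For a single server that does not travel, Coffman and Mitrani [1] described the achievable delays exactly. For traveling servers, the theory begun by Bertsimas and van Ryzin [2] compares policies with lower bounds. Pavone, Smith, Bullo and Frazzoli [3] treated $m$ classes and proved that separate tours for each class are within a factor $2m^2$ of optimal in heavy load. Their bounds are furthest apart when arrival rates increase geometrically and coefficients decrease geometrically. The journal version [4] adds a heuristic that serves demands lying in a tube around the current tour.

The static problem of collecting Poisson prizes is the continuous greedy path model [5]; see [6] for lattices. Prizes with tail $p^{-2}$ are the critical case. For directed lattice paths of length $t$ with such prizes, Ganguly, Ginsburg and Nam [7] proved a lower bound of order $t(\log t)^{3/4}/\log\log t$. Baslingker, Spivak and Virág [8] determined the shape function of last passage percolation up to constants. The exponent $3/4$, and the idea of threading each scale along the path chosen for the previous ones, appear in these works. Otto, Palmieri and Wagner [9] found a sharp logarithmic law for directed curves with quadratic energy in a Brownian potential.

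Our contribution is to identify the limit of the compounding detours. Each scale of prizes lowers the effective travel time seen by the coarser scales, and we prove that this travel time evolves by the affine curve-shortening flow. Routes break even when the flow becomes extinct. This gives the sharp prize rate for every convex travel time (Theorem 3.1) and the sharp critical law (Corollary 3.2).

For drifting demands with large arrival rates $\Lambda\lambda_\alpha$, and many widely separated classes of which none dominates, it gives

$$D^*\sim\Big(\frac{T(K)}{\kappa}\Big)^{3/2}\frac{\Lambda|\mathcal E|}{n^2(1-\varrho)^2}\Big(\sum_{\alpha=1}^m(c_\alpha\lambda_\alpha)^{2/3}\Big)^{3/2}=:\bar D .\tag{1}$$

Here $\varrho$ is the load factor and $\kappa$ is a universal constant. The same flow governs convex hull peeling [10], but to our knowledge it has not been connected with routing.

Section 2 gives background and the dynamic model. Section 3 treats the static problem. Section 4 proves the lower bound in (1), and Section 5 gives the matching policy. Section 6 discusses examples. The multi-scale estimate behind these results is proved in the Appendix.

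## 2 Background and Problem Statement

### 2.1 Travel Times and the Affine Flow

A *body* is a compact convex subset of $\mathbb R^2$ with the origin in its interior. The velocities available to a vehicle form a body, and we let $K$ be its polar. A displacement $z$ then takes time $h_K(z)=\max_{q\in K}q\cdot z$. For maximum speed $v$ in every direction, $K$ is the disk of radius $1/v$.

A *route* $\omega$ is a finite polygonal path. We write $|\omega|$ for its Euclidean length, and $h(\omega)$ for the sum of a function $h$ over its legs.

Call $K$ *smooth* if its boundary is smooth with positive curvature. Its radius of curvature at the unit normal $u$ is $\sigma(u)=\partial_r^2h_K(u+ru^\perp)|_{r=0}$. The affine curve-shortening flow is

$$\partial_th_t(u)=-\sigma_t(u)^{-1/3},\qquad h_0=h_K.\tag{2}$$

For smooth $K$, the solution remains smooth with positive curvature until it shrinks to a point at a finite time $T(K)$, and nested solutions remain nested [12, 13]. Thus $T$ is increasing and $T(rK)=r^{4/3}T(K)$. These two properties extend $T$ continuously to all bodies.

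### 2.2 A Directed Routing Constant

A *field* with *spectrum* $\nu$ is a Poisson process of demands $(z,p)$ with intensity $dz\,\nu(dp)$, where $p$ is the prize. Unless stated otherwise, $\nu$ is finite, nonzero and compactly supported in $(0,\infty)$. The prize $\Pi(\omega)$ of a route is the sum over the distinct demands that it visits.

Let $G(L)$ be the maximum of $\Pi-\frac12\int_0^Lf'^2$ over graphs of piecewise linear functions with $f(0)=f(L)=0$. Its mean $F_\nu(L)$ is positive and superadditive.

Write $F_1$ for the case of unit prizes and unit density. In that case the expected number of $k$-demand polygons with energy $\frac12\int f'^2\le k$ is at most

$$e^k\int\prod_{i=1}^ke^{-\Delta y_i^2/2\Delta x_i}\,dx\,dy\le e^k\Big(\frac{2\pi L}k\Big)^{k/2}\frac{L^k}{k!}\le\Big(\frac{CL}k\Big)^{3k/2}.\tag{3}$$

Hence

$$\kappa:=\lim_{L\to\infty}F_1(L)/L=\sup_L F_1(L)/L$$

is positive and finite. Up to sign, it is the shape constant of Bakhtin, Cator and Khanin [14].

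Area-preserving linear maps preserve the field. Therefore, multiplying the energy by a *stiffness* $\sigma$ gives a maximum distributed as $G(\sigma^{-1/3}L)$. Its mean is convex in $\sigma$, so $F_\nu$ is continuous. For a single prize $p$ with density $N$, scaling gives

$$F(L)=pF_1(gL/p),\qquad g=(p^2N)^{2/3}.\tag{4}$$

### 2.3 Problem Statement

Let $\mathcal E$ be compact and convex. The $n$ vehicles have distinct bases in its interior. Time is divided into periods of unit length, and the system starts empty. In each period:

1. Every outstanding demand moves independently according to a transition density $\pi(z,z')$. We assume that $\pi$ is continuous and positive on $\mathcal E\times\mathcal E$ and preserves the uniform law.
2. Independent Poisson numbers of $\alpha$-demands, with means $\Lambda\lambda_\alpha>0$, arrive at independent uniform locations.
3. The locations are observed and remain fixed for the period. Each vehicle follows a closed route from its base and spends $s_\alpha/\Lambda>0$ on each $\alpha$-demand that it serves. Its travel and on-site time total at most one.

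An example of $\pi$ is reflected Brownian motion in a rectangle, with arbitrarily small diffusivity, sampled once per period.

We assume $\varrho:=\frac1n\sum_\alpha\lambda_\alpha s_\alpha<1$. *Heavy load* means $\Lambda\to\infty$ with everything else fixed. This differs from [3], where demands are motionless and $\varrho\to1$.

Let $N_\alpha(i)$ be the number of outstanding $\alpha$-demands after the arrivals of period $i$. We measure delay through Little's law.

> **Problem Statement:** Given $c_\alpha>0$ with sum one, find the infimum $D^*$, over causal and possibly randomized policies $P$, of
> $$D(P)=\limsup_{t\to\infty}\frac1t\sum_{i\le t}\sum_{\alpha}c_\alpha\frac{\mathbb EN_\alpha(i)}{\Lambda\lambda_\alpha}.$$

Put $\theta_\alpha=(c_\alpha\lambda_\alpha)^{2/3}/\sum_\beta(c_\beta\lambda_\beta)^{2/3}$. The classes form a *$\delta$-hierarchy* if, for every $\alpha$,

$$\theta_\alpha\le\delta\qquad\text{and, when }\alpha<m,\qquad c_{\alpha+1}^2/\lambda_{\alpha+1}\le\delta\,c_\alpha^2/\lambda_\alpha .$$

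The geometric example of [3], with $\lambda_\alpha\propto a^\alpha$ and $c_\alpha\propto a^{-\alpha}$, is a $\delta$-hierarchy once $m\ge1/\delta$ and $a^3\ge1/\delta$.

## 3 The Prize Collected by a Long Route

Let $\Pi^*(t)$ be the largest prize of a closed route through the origin with $h_K(\omega)\le t$. We bracket its growth between two rates.

The upper rate $R^+(K,\nu)$ is the infimum of those $r$ for which there is an integrable random variable $Z$ with

$$\Pi(\omega)\le r\,h_K(\omega)+Z\quad\text{for every closed route through the origin.}\tag{5}$$

The *diamond* of the segment $[0,s]\times\{0\}$ is $\{|y|<\frac14\min(x,s-x)\}$. Diamonds of other segments are defined by rigid motion. A *pattern* is a rule that produces a closed route, of finite expected length, through the corners of a fixed equilateral triangle. It may observe and collect only demands in the diamonds of the three sides. The lower rate $R^-(K,\nu)$ is the supremum of $\mathbb E\Pi/\mathbb Eh_K$ over patterns.

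Copies of a pattern on the upward triangles of a triangular lattice use disjoint diamonds, so they are independent. Any connected family of copies can be spliced at shared corners into one closed route. By the law of large numbers, almost surely

$$R^-\le\liminf_{t\to\infty}\Pi^*(t)/t\le\limsup_{t\to\infty}\Pi^*(t)/t\le R^+ .$$

Restricting $\nu$ to a set of prizes does not increase either rate, and $R^+$ is subadditive when $\nu$ is split into two such restrictions. Set

$$\Theta^\pm(K,\nu)=T(K)\,R^\pm(K,\nu)^{4/3}.$$

Finally, let $\|\nu\|=\sum_{k\in\mathbb Z}\big(4^k\nu((2^{k-1},2^k])\big)^{2/3}$. Call $\nu$ *$\delta$-diffuse* if no term of this sum exceeds $\delta\|\nu\|$.

**Theorem 3.1 (Prize rate).** *For all bodies $K,K'$ and every $\varepsilon>0$, there is $\delta>0$ with the following properties.*

*(i) Let $\nu$ consist of prizes $p_\alpha$ with densities $N_\alpha$, and put $g_\alpha=(p_\alpha^2N_\alpha)^{2/3}$. If $p_{\alpha+1}\le\delta p_\alpha$ and $g_\alpha\le\delta\sum_\beta g_\beta$ for all $\alpha$, then*
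$$\Big|\Theta^\pm(K,\nu)-\kappa\sum_\alpha g_\alpha\Big|\le\varepsilon\kappa\sum_\alpha g_\alpha .$$

*(ii) For every $\delta$-diffuse $\nu$, the four numbers $\Theta^\pm(K,\nu)$ and $\Theta^\pm(K',\nu)$ agree within a factor $1+\varepsilon$.*

Part (ii) needs no separation between the prizes. We reduce it to the separated case.

Call $\nu=\nu_1+\dots+\nu_J$ *$(Q,M)$-separated* if each *block* $\nu_j\neq0$ is supported in an interval $[q_j,p_j]$ with

$$p_j\le Q^{2M}q_j,\qquad p_{j+1}\le q_j/Q^2 .$$

Define $L_j$ by $F_{\nu_j}(L_j)=Qp_j$. The *gain* of block $j$ is $\gamma_j=Qp_j/L_j$, and we put $\Gamma(\nu)=\sum_j\gamma_j$. Gains do not depend on $K$. Multiplying all prizes by $\beta$ multiplies the gains by $\beta^{4/3}$.

**Proposition 3.3 (Evolution of the travel time).** *Let $K$ be smooth, $0<T_0<T(K)$, $\varepsilon>0$ and $M\ge1$. For every sufficiently large $Q$, there are $\delta>0$ and $C_Q<\infty$ such that the following holds for all $(Q,M)$-separated $\nu$ with $\max_j\gamma_j\le\delta$ and $\Gamma(\nu)=T_0$.*

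*(a) There is $Z\ge0$ with $\mathbb EZ\le C_Qp_1$ such that every closed route through the origin satisfies*
$$(1-\varepsilon)\Pi(\omega)\le h_K(\omega)+\varepsilon|\omega|+Z .$$

*(b) The endpoints of any segment with displacement $z$ can be joined by a route that depends on, and collects, only demands in its diamond. This route has $|\omega|\le|z|\exp(\sum_j\gamma_j^{1/2})$ and*
$$(1+\varepsilon)\mathbb E\Pi(\omega)\ge\mathbb Eh_K(\omega)-h_{T_0}(z)-\varepsilon\mathbb E|\omega|-C_Qp_1 .$$

The proof is in the Appendix.

*Proof of Theorem 3.1.* **Separated spectra.** Given $K,\varepsilon,M$, we claim that for every large $Q$ there is $\delta_1>0$ such that

$$|\Theta^\pm(K,\mu)-\Gamma(\mu)|\le\varepsilon\Gamma(\mu)\tag{6}$$

whenever $\mu$ is $(Q,M)$-separated and $\max_j\gamma_j\le\delta_1\Gamma(\mu)$.

We may assume that $K$ is smooth, by placing it between a smooth body and a slight dilate of that body. Choose $T_0$ so close to $T(K)$ that the evolved set has small diameter $d$. Rescale the prizes so that $\Gamma=T_0$.

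Since $|\omega|\le C_Kh_K(\omega)$, part (a) bounds $R^+$ by a number close to one. Now apply (b) to the sides of a large triangle. The sum of $h_{T_0}$ over the sides is at most $d$ times the perimeter, because linear functions sum to zero around a closed route. So $R^-$ is at least a number close to one. This proves (6).

For a single-prize block, (4) gives $\gamma=gQ/F_1^{-1}(Q)$, and $Q/F_1^{-1}(Q)\to\kappa$. Part (i) follows.

**Preliminary bounds for diffuse spectra.** Let $\nu$ be $\delta$-diffuse. By (4), a block cut from $\nu$ has

$$\gamma_j\le\kappa\big(p_j^2\,\nu([q_j,p_j])\big)^{2/3}\le CQ^{8M/3}\delta\|\nu\|.\tag{7}$$

Also by (4), and $F_1(x)\ge c\lfloor x\rfloor$, the gain of a single octave $(2^{k-1},2^k]$ is at least a constant times its term in $\|\nu\|$.

Fix $Q$ for which (6) holds with $\varepsilon=1/2$ and $M=1$. Split the octaves into residue classes, with a modulus large enough to make each class separated, and keep the class contributing most to $\|\nu\|$. For small $\delta$, (6) applies to it and gives

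$$\Theta^-(K,\nu)\ge c_K\|\nu\|.\tag{8}$$

Next, take any $\varepsilon\le1/2$ and integer $M$, then $Q$ large, and then $\delta$ small. Every separated restriction $\mu$ of $\nu$ satisfies

$$|\Theta^\pm(K,\mu)-\Gamma(\mu)|\le\varepsilon\Gamma(\mu)+\varepsilon\|\nu\|.\tag{9}$$

If $\Gamma(\mu)\ge\varepsilon\|\nu\|/2$, this follows from (6) and (7). Otherwise, append blocks with very small prizes and small gains until the total gain is $\varepsilon\|\nu\|/2$. Then use (6) and monotonicity.

**Creating gaps.** Cut the prize axis into the intervals $(Q^{2i},Q^{2i+2}]$. The even intervals form a separated spectrum, and so do the odd ones. Hence $\Theta:=\Theta^+(K,\nu)$ is finite. By (8) and (9), the gains of all the intervals sum to at most $C_K\Theta$.

Let $\nu''$ be the restriction of $\nu$ to the residue class of intervals modulo $M+1$ with least total gain. Then $\Gamma(\nu'')\le C_K\Theta/M$, and $\nu'=\nu-\nu''$ is $(Q,M)$-separated. Subadditivity and (9) give

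$$\Theta^{3/4}\le\big((1+\varepsilon)\Gamma(\nu')+\varepsilon\|\nu\|\big)^{3/4}+\big(2C_K\Theta/M+\varepsilon\|\nu\|\big)^{3/4}.$$

Monotonicity gives $\Theta^-(K,\nu)\ge(1-\varepsilon)\Gamma(\nu')-\varepsilon\|\nu\|$. By (8), both ratios $\Theta^\pm(K,\nu)/\Gamma(\nu')$ are arbitrarily close to one when $\varepsilon$ and $1/M$ are small. The same parameters, and hence the same $\nu'$, can be used for $K'$. This proves (ii). ∎

**Corollary 3.2 (Scale-invariant prizes).** *There are constants $\kappa_a$, for $a>1$, and $\kappa_*$, all positive and finite, such that the following holds for every body $K$.*

*(i) For prizes $a^{-\alpha}$ with densities $a^{2\alpha}$, $1\le\alpha\le m$, we have $R^\pm\sim(\kappa_am/T(K))^{3/4}$ as $m\to\infty$. Moreover $\kappa_a\to\kappa$ as $a\to\infty$.*

*(ii) For $\nu(dp)=2p^{-3}dp$ on $[1,\infty)$,*
$$\mathbb E\Pi^*(t)\sim\big(\kappa_*/T(K)\big)^{3/4}\,t(\log t)^{3/4}\qquad(t\to\infty).$$

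*Proof.* A gain is unchanged when prizes are multiplied by $b$ and densities by $b^{-2}$. For (i), take $Q^2$ to be a power of $a$ in the preceding proof. All blocks of $\nu'$ except the two end blocks then have the same gain, so $\Gamma(\nu')/m$ has a positive finite limit. Since the accuracy was arbitrary, $\Theta^\pm/m$ has such a limit too. Theorem 3.1 shows that it is independent of $K$ and tends to $\kappa$ as $a\to\infty$.

For (ii), truncate $\nu$ to $[1,H]$. The same argument gives $R^\pm\sim r_H:=(\kappa_*\log H/T(K))^{3/4}$. For a fixed accuracy $\varepsilon$, the parameters $Q$ and $M$ do not depend on $H$. Proposition 3.3 therefore supplies, for large $H$:

- inequality (5) with $r=(1+\varepsilon)r_H$ and $\mathbb EZ=O(H)$;
- a pattern with ratio at least $(1-\varepsilon)r_H$ and duration at most $t_H=He^{O(\sqrt{\log H})}$, since there are $O(\log H)$ blocks.

For the upper bound take $H=t$. The prizes above $t$ within reach of the origin have expected sum $O(t)$.

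For the lower bound take $H=t^{1-\varepsilon}$. Splice copies of the pattern until the total duration exceeds $t-t_H$. The route has duration at most $t$, and by Wald's identity its expected prize is at least $(1-\varepsilon)r_H(t-t_H)$. Let $t\to\infty$ and then $\varepsilon\to0$. ∎

## 4 Lower Bound in Heavy Load

We return to the dynamic problem. Let $\mathcal F_i$ contain the history before period $i$ and the numbers of arrivals in period $i$. Let $S_\alpha(i)$ be the number of $\alpha$-demands served in that period, so that $S_\alpha(i)\le n\Lambda/s_\alpha$. Terms $o(\cdot)$ and $O(\cdot)$ refer to $\Lambda\to\infty$ and are uniform in the policy and the period.

**Lemma 4.1 (Outstanding demands).** *For every $\zeta>0$ there is $k$ with the following property. In period $i$ one can couple the system with fields $\Phi^-_\alpha,\Phi^+_\alpha$ on $\mathcal E$ that, given $\mathcal F_i$, are Poisson, independent across classes, and have densities*
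$$\big(N_\alpha(i)/|\mathcal E|\pm\zeta(N_\alpha(i)+\Lambda^2)\big)^+ .$$
*The outstanding $\alpha$-demands contain $\Phi^-_\alpha$ and are contained in $\Phi_\alpha^+$, except on an event of conditional probability $o(1)$ given $\mathcal F_{i-k}$.*

*Proof.* Fix a class and a number $\zeta'>0$ much smaller than $\zeta$. Given $\mathcal F_i$, the locations are independent. Let $\mu$ be the sum of their densities.

Imagine that served demands continue to move. Consider the $N'$ demands outstanding in period $i-k$ (none if $i\le k$), and let $z_a$ be their locations in period $i-1$. Given $\mathcal F_{i-k}$, the functions $\pi(z_a,\cdot)$ are independent, bounded and equicontinuous. By Doeblin's theorem their means are uniformly within $\zeta'$ of $1/|\mathcal E|$ when $k$ is large. Chebyshev's inequality on a finite net shows that their sum is uniformly within $3\zeta'(N'+\Lambda^2)$ of $N'/|\mathcal E|$, with probability $1-o(1)$. The expected number of arrivals and services in $k$ periods is $O(\Lambda)$. So, with probability $1-o(1)$,

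$$\sup_z|\mu(z)-N_\alpha(i)/|\mathcal E||\le4\zeta'(N_\alpha(i)+\Lambda^2).$$

Now group the demands by their previous location into a fixed finite number of groups, with the new arrivals as one further group. Continuity and positivity of $\pi$ allow us to do this so that the densities in group $c$ lie between $(1-\zeta')f_c$ and $(1+\zeta')f_c$, for one probability density $f_c$.

Fix $\zeta''>0$. By rejection sampling and the law of large numbers, a group of $N_c$ demands lies, with probability $1-o(1)$, between Poisson fields of intensities $((1\pm3\zeta')N_c\pm\zeta''\Lambda^2)^+f_c$. Take $\zeta''$ small and sum over the groups. Using the bound on $\mu$, thin the inner field and enlarge the outer one to the stated constant densities. ∎

Put $V=n(1-\varrho)$. Define prizes, densities and reference backlogs by

$$p_\alpha\lambda_\alpha=V\theta_\alpha,\qquad\kappa(p_\alpha^2x_\alpha)^{2/3}=T(K)\theta_\alpha,\qquad N^*_\alpha=\Lambda^2|\mathcal E|x_\alpha .\tag{10}$$

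Substitution gives $c_\alpha N_\alpha^*/(\Lambda\lambda_\alpha)=\theta_\alpha\bar D$ and $p_\alpha\propto(c_\alpha^2/\lambda_\alpha)^{1/3}$. For a $\delta$-hierarchy with small $\delta$, Theorem 3.1(i) therefore applies to the field $(p_\alpha,x_\alpha)$, and both of its rates are close to one.

**Theorem 4.2 (Heavy-load lower bound).** *For every body $K$ and $\varepsilon>0$ there is $\delta=\delta(K,\varepsilon)>0$ such that, in the model of Section 2.3, every $\delta$-hierarchy satisfies*
$$\liminf_{\Lambda\to\infty}D^*/\bar D\ge1-\varepsilon .$$

*Proof.* Take $\varepsilon$ small, and let $C$ denote absolute constants. Put $y_\alpha=N_\alpha(i)/N_\alpha^*$ and $\psi(y)=(3-y)^+/2$. By convexity, $\psi(y)\le y^{-1/2}$.

Let $\hat y_\alpha$ be the least element of $\{\frac14,\frac14+\varepsilon,\frac14+2\varepsilon,\dots\}$ that is at least $\min(y_\alpha,3)+\varepsilon$. Then $\hat y_\alpha\in[\frac14,4]$ and $\psi(y_\alpha)\le(1+C\varepsilon)\hat y_\alpha^{-1/2}$.

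The field with prizes $p_\alpha\hat y_\alpha^{-1/2}$ and densities $\hat y_\alpha x_\alpha$ has the same numbers $g_\alpha$ as the field (10). Its prize ratios differ by a factor of at most four. So it has $R^+<1+\varepsilon$ when $\delta$ is small.

Magnify the plane by $\Lambda$. By Lemma 4.1, with probability $1-o(1)$ such a field contains the outstanding demands of every class with $y_\alpha\le3$. Only finitely many vectors $\hat y$ occur. Applying (5) at each base gives

$$\mathbb E\sum_\alpha p_\alpha\psi(y_\alpha)S_\alpha\le(1+C\varepsilon)\Big(n\Lambda-\sum_\alpha s_\alpha\mathbb ES_\alpha\Big)+o(\Lambda).\tag{11}$$

Suppose $D(P)<\infty$. Then the expected backlog is bounded along some sequence of times. Average over the periods preceding those times, and pass to a subsequence on which the averages converge. The average of $\mathbb ES_\alpha$ is $\Lambda\lambda_\alpha$. So the right side of (11) averages to $(1+C\varepsilon)\Lambda V+o(\Lambda)$.

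For the left side, use the bounded function $\Psi(N)=\int_0^N\psi(u/N^*_\alpha)\,du$. Its derivative has Lipschitz constant $O(\Lambda^{-2})$, so

$$\mathbb E\Psi(N_\alpha(i+1))-\mathbb E\Psi(N_\alpha(i))=\mathbb E[\psi(y_\alpha)(\Lambda\lambda_\alpha-S_\alpha)]+O(1).$$

These differences telescope. If $\bar y_\alpha$ is the average of $\mathbb Ey_\alpha$, the average of $\mathbb E[\psi(y_\alpha)S_\alpha]$ is therefore at least $\Lambda\lambda_\alpha(3-\bar y_\alpha)/2-O(1)$. By (10) and (11),

$$\sum_\alpha\theta_\alpha(3-\bar y_\alpha)/2\le1+C\varepsilon+o(1).$$

Thus $D(P)\ge\bar D\sum_\alpha\theta_\alpha\bar y_\alpha\ge(1-2C\varepsilon-o(1))\bar D$. ∎

## 5 Nested Detours Policy

Proposition 3.3 builds routes by nesting detours, but it controls only their total prize. A policy must keep up with every class. For the field (10), define the *yield* $u$ of a pattern by letting $u_\alpha$ be its expected prize from class $\alpha$ divided by its expected duration.

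**Lemma 5.1 (Yield of each class).** *For every $K$ and $\varepsilon>0$ there is $\delta>0$ such that, in any $\delta$-hierarchy, some finite convex combination of yields is at least $(1-\varepsilon)\theta$ in every coordinate.*

*Proof.* Constants here depend only on $K$. Apply Theorem 3.1(i) with accuracy $\eta^2$, where $\eta$ is small. There is a yield $u$ with $\sum_\alpha u_\alpha\ge1-2\eta^2$.

Let $e_\alpha$ be the sign of $u_\alpha-\theta_\alpha$. The upper bound for the prizes $(1+\eta e_\alpha)p_\alpha$ gives

$$\sum_\alpha(1+\eta e_\alpha)u_\alpha\le(1+\eta^2)\Big(\sum_\alpha\theta_\alpha(1+\eta e_\alpha)^{4/3}\Big)^{3/4}\le1+\eta\sum_\alpha e_\alpha\theta_\alpha+C\eta^2 .$$

Hence $\|u-\theta\|_1\le C\eta$.

For a set $A$ of classes write $\theta(A)=\sum_A\theta_\alpha$. Some yield has sum at least $c\,\theta(A)^{3/4}$ over $A$. Indeed, either Theorem 3.1(i) with accuracy $1/2$ applies to $A$, or one class carries a fixed fraction of $\theta(A)$. In the second case use that class alone: by dilation, its lower rate is a positive constant times $p_\alpha\sqrt{x_\alpha}$.

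Let $\xi\ge0$ satisfy $\xi\cdot\theta=1$, and suppose that every yield has inner product at most one with $\xi$. Taking $A=\{\xi_\alpha>t\}$ shows that $\theta(A)\le Ct^{-4/3}$. Integrating over $t>b$ gives $\sum_\alpha(\xi_\alpha-b)^+\theta_\alpha\le Cb^{-1/3}$. Therefore

$$\xi\cdot u\ge\sum_\alpha\min(\xi_\alpha,b)u_\alpha\ge1-Cb^{-1/3}-Cb\eta .$$

Choose $b$ large and then $\eta$ small. For every $\xi\ge0$ with $\xi\cdot\theta=1$, some yield now has inner product at least $1-\varepsilon/2$ with $\xi$. The minimax theorem, applied to the closed convex hull of the yields, completes the proof. ∎

Fix $\varepsilon\le1/8$ and the combination from the lemma. For each vehicle, take copies of the patterns with total expected duration $(1+4\varepsilon)(1-\varrho)\Lambda+O(1)$, divided according to the weights of the combination.

Arrange the copies of each pattern in a connected lattice array of diameter $O(\sqrt\Lambda)$. Shrink the arrays by the factor $(1+8\varepsilon)\Lambda$ and place them disjointly near the base. Joining them to the base takes time $o(1)$.

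> **Algorithm 1: Nested Detours (ND) Policy.** Set $N_\alpha^\circ=(1+9\varepsilon)^2N_\alpha^*$. In each period:
>
> 1. Call class $\alpha$ *active* if $N_\alpha\ge N_\alpha^\circ$.
> 2. For each active class, sample $\Phi^-_\alpha$ from the coupling of Lemma 4.1, given the observed locations. Thin it to density $(1+8\varepsilon)^2\Lambda^2x_\alpha$. For each other class, generate a fictitious field with the density given by the same formula.
> 3. Apply the patterns to these fields, and splice them into one route per vehicle.
> 4. Along its route, each vehicle serves $\lceil(1+\varepsilon(1-\varrho))\Lambda\lambda_\alpha/n\rceil$ demands of each active class. If this plan is infeasible, the period *fails* and the vehicles stay at their bases.

The thinning in step 2 is possible when $\zeta$ is small enough.

**Theorem 5.2 (ND policy performance).** *For every body $K$ and $\varepsilon>0$ there is $\delta=\delta(K,\varepsilon)>0$ such that, in the model of Section 2.3, every $\delta$-hierarchy has an ND policy with*
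$$1-\varepsilon\le\liminf_{\Lambda\to\infty}\frac{D^*}{\bar D}\le\limsup_{\Lambda\to\infty}\frac{D(\mathrm{ND})}{\bar D}\le1+\varepsilon .$$

*Proof.* The first inequality is Theorem 4.2. We analyze Algorithm 1 with parameter $\varepsilon$, and reduce that parameter at the end.

By (10) and Lemma 5.1, each route passes in expectation through at least $(1+2\varepsilon)\Lambda\lambda_\alpha/n-O(1)$ points of class $\alpha$. Its expected travel time is at most $(1-2\varepsilon)(1-\varrho)+o(1)$. Its on-site time is at most $\varrho+\varepsilon(1-\varrho)+o(1)$. The copies of the patterns are independent. So the law of large numbers and Lemma 4.1 show that period $i$ fails with conditional probability $o(1)$ given $\mathcal F_{i-k}$.

Fix a class and let $U_i=(N_\alpha(i)-N_\alpha^\circ)^+$. Since $\mathbb E|U_i-U_{i-k}|=O(\Lambda)$,

$$\mathbb E[U_i;\text{ period }i\text{ fails}]\le o(1)\,\mathbb EU_i+O(\Lambda).$$

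If $U_i>0$ and the period does not fail, service exceeds the mean arrivals by at least $\varepsilon(1-\varrho)\Lambda\lambda_\alpha$. For large $\Lambda$ it follows that

$$\mathbb EU_{i+1}^2-\mathbb EU_i^2\le-\varepsilon(1-\varrho)\Lambda\lambda_\alpha\,\mathbb EU_i+O(\Lambda^2).$$

The long-run average of $\mathbb EU_i$ is thus $O(\Lambda)=o(N_\alpha^*)$. Hence $D(\mathrm{ND})\le((1+9\varepsilon)^2+o(1))\bar D$. ∎

## 6 Discussion

### 6.1 Dependence on the Vehicle

For speed $v$ in all directions, (2) gives $T=\frac34v^{-4/3}$. Formula (1) becomes

$$\bar D=\Big(\frac3{4\kappa}\Big)^{3/2}\frac{\Lambda|\mathcal E|}{n^2v^2(1-\varrho)^2}\Big(\sum_\alpha(c_\alpha\lambda_\alpha)^{2/3}\Big)^{3/2}.$$

When two vehicle types are compared, $\kappa$ cancels. In the regime of Theorem 5.2, the ratio of their optimal delays tends to $(T(K)/T(K'))^{3/2}$. For example, rectilinear travel multiplies the optimal delay by $\big(\frac43T([-1,1]^2)\big)^{3/2}$.

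### 6.2 Geometric Hierarchies

In the geometric example of [3], all products $c_\alpha\lambda_\alpha$ are equal. The lower and upper bounds given there for motionless demands have orders $m\,c_1\lambda_1$ and $m^3c_1\lambda_1$. For drifting demands, (1) gives $m^{3/2}c_1\lambda_1$, with a constant that becomes exact as $m$ and $a$ tend to infinity at any relative speed.

## 7 Conclusions

Nested detours over many priority scales are governed by the affine curve-shortening flow. Its extinction time determines the prize rate of long closed routes, and the heavy-load delay for hierarchies of drifting demands.

We have not determined the corresponding constant for the motionless demands of [3]. There, earlier routes leave lasting gaps in the backlog, so Lemma 4.1 is unavailable. Whether the same flow governs that model, with another constant in place of $\kappa$, is left open.

## Appendix

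We prove Proposition 3.3, using two known inequalities for Poisson processes.

- **Concentration [15].** Let $X$ be an increasing functional, and let $X^{-z}$ be its value after deleting the point $z$. If $\sum_z(X-X^{-z})^2\le b$ almost surely, then $\mathbb P(X\ge\mathbb EX+r)\le e^{-r^2/2b}$.
- **Disjoint occurrence [16].** For finitely many increasing events depending on a bounded region, the probability that they are realized by pairwise disjoint sets of points is at most the product of their probabilities.

Constants $c,C$ depend only on the flow on $[0,T_0]$. We choose $\eta$ small in terms of $\varepsilon$, then $Q$ large, and then $\delta$ small.

Put $H_j=h_{t_j}$ with $t_j=\sum_{k>j}\gamma_k$, so that $H_J=h_K$ and $H_0=h_{T_0}$. Each $H_j$ is sublinear. Let $\sigma_j$ be its radius of curvature, and let $\phi_j(z)=|z|\,\sigma_j(z/|z|)^{-1/3}$. The $\phi_j$ are uniformly Lipschitz, and (2) gives

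$$H_j(z)-H_{j-1}(z)=\gamma_j\phi_j(z)+O(\gamma_j^2|z|).\tag{12}$$

Write $\Pi_j$ for the prize collected from block $j$. Separation gives

$$\sum_{j\ge k}p_j\le2p_k,\qquad\sum_{j>k}p_j\le2q_k/Q^2.\tag{13}$$

### A.1 One Block

The *block units* for block $j$ are $L_j$ along the direction of travel, $W_j=L_j\sqrt{\gamma_j}$ across it, and $\gamma_jL_j=Qp_j$ for prize and energy. In these units $F(1)=1$ and prizes lie in $[Q^{-2M-1},Q^{-1}]$. By (4), the density is at most $\bar N=CQ^{4M+2}$. Superadditivity gives

$$F(x)\ge x-1\quad(x>0),\qquad F(x)\le x/(1-x)\quad(0<x<1).\tag{14}$$

**Lemma A.1.** *In block units, for $x\le1/2$ and $r>0$,*
$$\mathbb P(G(x)\ge F(x)+r)\le Ce^{-cQ\min(r,r^2)}.$$

*Proof.* Let $G^{t,\sigma}$ be the maximum of $\min(\Pi,t)-\frac\sigma2\int f'^2$. Deleting a vertex does not increase the energy, so some maximizer has prize at most $t+1$. Deleting a demand from the field costs at most its prize if it lies on this maximizer, and nothing otherwise. Concentration therefore applies with $b=(t+1)/Q$.

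Suppose that the maximizer for $G(x)$ has prize in $[t,t+1)$, where $t\ge4$. Its energy is at most $t+1$, so $G^{t,1/4}\ge t-(t+1)/4$. But $\mathbb EG^{t,1/4}\le F(4^{1/3}x)\le1$. Summing the resulting bounds, the maximizer has prize at least $t$ with probability at most $Ce^{-cQt}$.

This proves the lemma for $r\ge4$. For $r<4$, apply concentration to $G^{4,1}$, which equals $G(x)$ unless that prize exceeds four. ∎

### A.2 Proof of Part (b)

Start with the given segment $\omega_0$, and construct $\omega_j$ from $\omega_{j-1}$ as follows. Put $l=L_j/\eta$. From each leg, cut as many consecutive pieces of length $l$ as possible while leaving a margin of at least $l$ at both ends. Less than $3l$ of each leg is unused.

Replace a piece of direction $u$ by the graph that maximizes

$$\Pi_j-\tfrac12(1+\eta)\sigma_j(u)\int f'^2\qquad\text{subject to }|f'|\le\gamma_j^{1/4}.\tag{15}$$

Let $\omega=\omega_J$. Step $j$ multiplies the length by a factor between $1$ and $1+\gamma_j^{1/2}$, which gives the length bound.

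For small $\delta$, the diamonds of the new legs have disjoint projections on the old leg. Those coming from pieces lie within distance $l/4$ of it, so the margins place them inside its diamond. The diamonds of the margins lie there too. By induction, the diamonds at each step are disjoint and lie in the initial one. In particular, no demand is counted twice.

The slope constraint lowers the mean of (15), in block units, by an amount that tends to zero with $\delta$. To see this, let $k$ be the number of demands on the unconstrained maximizer. By (3) and the bound $\bar N$, it has an exponential tail uniformly over the blocks. The value is at most $k$ and the energy at most $Ck$, so the graph stays in $|y|\le C\sqrt{k/\eta}$. A violation requires a slope above $\gamma_j^{-1/4}$ in block units. It thus requires two demands or endpoints in this box whose abscissae differ by at most $Ck\gamma_j^{1/2}$. For bounded $k$, this has probability tending to zero.

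Block $j$ is independent of $\omega_{j-1}$. By (14), the conditional mean of (15) is therefore at least $\gamma_jl\,(\sigma_j(u)^{-1/3}-C\eta)$. Since $\int f'=0$, Taylor's theorem shows that the energy term in (15) bounds the increase in $H_j$. If $\omega_{j-1}$ has $n_{j-1}$ legs, (12) gives

$$\mathbb E[H_j(\omega_j)-\Pi_j]\le\mathbb EH_{j-1}(\omega_{j-1})+C\eta\gamma_j\mathbb E|\omega|+C\eta^{-1}Qp_j\,\mathbb En_{j-1}.\tag{16}$$

Counting piece endpoints and collected demands,

$$n_{j-1}\le1+\sum_{k<j}\big(2\eta|\omega|/L_k+\Pi_k/q_k\big).$$

By (13), the last terms in (16) sum to at most

$$CQp_1/\eta+C\,\mathbb E|\omega|/Q^2+C\,\mathbb E\Pi/(\eta Q).$$

Summing (16) over $j$ proves (b). ∎

### A.3 Proof of Part (a)

Parametrize a closed route $\omega$ from the origin by arclength, and extend it by constants to $\mathbb R$. Give each collected demand one visiting time.

**Step 1: a square-function bound.** For $\ell$ a power of two, cut the parameter line into *arcs* $[i\ell,(i+1)\ell]$. Define

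$$v_i=\omega((i+1)\ell)-\omega(i\ell),\qquad\beta_i=\max_{0\le s\le\ell}|\omega(i\ell+s)-\omega(i\ell)-sv_i/\ell|,$$

and $\xi_i=\beta_i+|v_i-v_{i-1}|$. Then

$$\sum_\ell\frac1\ell\sum_i\xi_i^2\le C|\omega|.\tag{17}$$

This is an elementary parametric form of Jones's estimate [11]. To prove it, write the Haar expansion $\dot\omega=\sum_rf_r$. Here $f_r$ has mean zero on each dyadic interval of length $r$ and is constant on its halves. The norms $e_r=\|f_r\|_2$ satisfy $\sum_re_r^2=|\omega|$.

Only scales $r\le\ell$ contribute to $\beta_i$, each by at most $\sqrt r$ times the norm of $f_r$ on the arc. Only scales $r>\ell$ contribute to $v_i$, and the squared jumps of $f_r$ sum to at most $8e_r^2/r$. Hence

$$\Big(\frac1\ell\sum_i\xi_i^2\Big)^{1/2}\le C\sum_r\min(r/\ell,\ell/r)^{1/2}e_r .$$

Young's convolution inequality gives (17).

**Step 2: telescoping over blocks.** Let $\ell_j$ be the power of two in $(\eta L_j/2,\eta L_j]$. Let $\omega_j$ be the closed polygon inscribed in $\omega$ at the following times:

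- the initial and final times;
- the multiples of $\ell_k$, for $k\le\min(j+1,J)$;
- the visiting times of the demands in blocks $1,\dots,j$.

Call the legs of $\omega_{j-1}$ the *$j$-links*. Each corresponds to part of a single arc of length $\ell_j$. Assign each collected demand of block $j$ to one link containing its visiting time.

Suppose that a link has displacement $z$ and is assigned the demands $z_1,\dots,z_k$, in this order. Define its *surplus* as

$$\Pi(z_1,\dots,z_k)-\Big[\sum_{i<k}H_j(z_{i+1}-z_i)-H_j(z_k-z_1)\Big]-\gamma_j\phi_j(z).\tag{18}$$

The bracket is zero when $k\le1$. By sublinearity it is nonnegative, and it is at most the contribution of the link to $H_j(\omega_j)-H_j(\omega_{j-1})$. Also $H_J(\omega_J)\le h_K(\omega)$, and $H_0(\omega_0)\ge0$ because $\omega_0$ is closed. Using (12),

$$\Pi(\omega)-h_K(\omega)\le\sum_j\ \sum_{j\text{-links}}\text{surplus}+C\delta|\omega|.\tag{19}$$

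**Step 3: the surplus in one tube.** Fix $j$ and drop it from the notation. Round each $\omega(i\ell)$ to a nearest point $\hat z_i\in W\mathbb Z^2$. Put $\hat v_i=\hat z_{i+1}-\hat z_i$ and $b_i=\lceil\beta_i/W\rceil+1$. Then

$$|\omega(i\ell+s)-\hat z_i-s\hat v_i/\ell|\le b_iW\qquad(0\le s\le\ell).\tag{20}$$

The *tube* of arc $i$ is the $b_iW$-neighborhood of $[\hat z_i,\hat z_{i+1}]$. Since $b_iW\le3\ell$, a fixed tube contains on average at most $C\bar Nb_i$ demands of the block.

Let $b_0=(C\bar N)^2$ with $C$ large; this is polynomial in $Q$. Call the tube *wide* if $b_i>b_0$, and *narrow* otherwise.

For a wide tube, let $Y$ be its total prize in block units. Since $\eta^{-2}\le Q$, the Poisson moment generating function gives

$$\mathbb Ee^{Y/\eta^2}\le e^{b_i^{3/2}}.\tag{21}$$

For a narrow tube, let $u$ be the direction of $\hat v_i$, chosen arbitrarily if $\hat v_i=0$. Let $x$ denote the coordinate along $u$. By (20), consecutive demands on a link have $\Delta x\ge-2b_0W$, and

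$$\phi(z)\ge\phi(u)(x_k-x_1)^+-Cb_0W .$$

In (18), replace $\phi(z)$ by $\phi(u)(x_k-x_1)^+$. Let $Y$ be the positive part of the maximum of the resulting expression, in block units, over all sequences of distinct demands in the tube with $\Delta x\ge-2b_0W$. This is an increasing functional. For small $\delta$, the surplus of a link is at most $Qp\,(Y+\eta^2)$, with $Y$ evaluated on the link's own demands.

We claim that, for a fixed narrow tube,

$$\mathbb Ee^{Y/\eta^2}\le C.\tag{22}$$

Let $\mathcal B$ be the event that two demands in the tube have abscissae within $\gamma^{1/4}L$ of each other. Its probability is at most $C\bar N^2b_0^2\gamma^{1/4}$. Since $Y/\eta^2$ is at most the number of demands in the tube, Cauchy–Schwarz shows that $\mathcal B$ contributes at most one to (22) when $\delta$ is small.

Outside $\mathcal B$, every admissible sequence has increasing abscissae and slopes at most $2b_0\gamma^{1/4}$. By Taylor's theorem, the bracket in (18) is at least

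$$\tfrac12(1-\eta)\sigma(u)\int(f'-\bar f')^2,$$

where $\bar f'$ is the slope of the chord. The two end demands contribute at most $2/Q$ in block units.

For fixed end locations at horizontal distance $x\le2\eta$ in block units, shear invariance shows that the best remaining prize minus this energy is distributed as $G\big(((1-\eta)\sigma(u))^{-1/3}x\big)$. By (14), its mean is at most $\phi(u)x+C\eta^2$. Sum over pairs of end demands by the Mecke formula and apply Lemma A.1:

$$\mathbb P\big(Y\ge C\eta^2+2/Q+r,\ \mathcal B^c\big)\le C(\bar Nb_0)^2e^{-cQ\min(r,r^2)}.$$

The prefactor is polynomial in $Q$. Integrating over $r\ge\eta^2$ proves (22) for large $Q$.

**Step 4: all routes at once.** Consider the arcs that meet $(0,|\omega|)$. The *code* of the route for block $j$ is the sequence $(d_i,b_i,k_i)$. Here $d_i=(\hat v_i-\hat v_{i-1})/W\in\mathbb Z^2$, with $\hat v_{-1}=0$, and $k_i\ge1$ is the number of links in arc $i$. The code determines all the tubes. Give it the weight

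$$w=\sum_i\big(|d_i|^{3/2}+b_i^{3/2}+k_i\big)\le C\sum_i\big(k_i+(\xi_i/W)^{3/2}\big).$$

For a large absolute constant $C$, the sum of $e^{-Cw}$ over all nonempty codes is at most one.

Fix a code. Its *items* are the wide arcs and the links of the narrow arcs. Each item has the functional $Y$ of its tube. Let $Y^*$ be the largest value of $\sum_{\text{items}}Y$ when the items are evaluated on pairwise disjoint sets of demands. Sum over the integer parts $a$ of the values $Y/\eta^2$ and use disjoint occurrence. By (21) and (22),

$$\mathbb Ee^{Y^*/\eta^2}\le\prod_{\text{items}}\ \sum_{a\ge0}e^{a+1}\,\mathbb P(Y/\eta^2\ge a)\le\prod_{\text{items}}5\,\mathbb Ee^{Y/\eta^2}\le e^{Cw}.$$

Hence, for large $C'$, the variable $Z_j=\sup_{\text{codes}}(Y^*/\eta^2-C'w)^+$ satisfies $\mathbb Ee^{Z_j}\le2$. Different items of a route use different demands. So every route satisfies

$$\sum_{j\text{-links}}\text{surplus}\le C\eta^2Qp_j\Big(\sum_ik_i+\sum_i(\xi_i/W_j)^{3/2}+Z_j\Big).\tag{23}$$

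**Step 5: summing the errors.** The number of $j$-links is at most

$$1+\sum_{k\le j}|\omega|/\ell_k+\sum_{k<j}\Pi_k/q_k .$$

By (13), the first terms of (23) sum over $j$ to at most

$$C\eta^2\big(Qp_1+T_0|\omega|/\eta+\Pi(\omega)/Q\big).\tag{24}$$

The second term of (23) equals $C\eta^2\gamma_j^{1/4}L_j^{-1/2}\sum_i\xi_i^{3/2}$. Among blocks with the same $\ell_j$, the lengths $L_j$ agree within a factor of two, so the gains $\gamma_j=Qp_j/L_j$ decrease geometrically. Up to a constant, it is therefore enough to count the first block for each value of $\ell$.

For that block, $t^{3/2}\le1+t^2$ bounds the term by

$$C\eta^2\Big(Qp_j\sum_ik_i+\frac1{\ell_j}\sum_i\xi_i^2\Big).$$

The first part is covered by (24). By (17), the second part sums to at most $C\eta^2|\omega|$.

Substituting in (19) gives

$$\Pi(\omega)-h_K(\omega)\le C\eta\big(|\omega|+\Pi(\omega)\big)+Z,\qquad Z=CQ\Big(p_1+\sum_jp_jZ_j\Big).$$

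Here $\mathbb EZ\le C_Qp_1$ by (13). Choosing $C\eta\le\varepsilon$ proves (a). ∎
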